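# A Short Proof of the Limit Theorem for Local Rank Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen (2002) combined the linear rank statistics of all blocks of consecutive observations into one multiscale statistic and found its limiting null distribution. We give a short proof of this limit theorem which needs neither chaining nor strong approximation. The weight and score functions are antisymmetric about $1/2$, and the weight function has bounded variation. The score function is non-decreasing, convex above $1/2$ and strictly subgaussian. A further smoothness condition in the original theorem is shown to be unnecessary. For non-decreasing weights and scores we also prove the finite-sample validity of the test in a few lines.

**Keywords and phrases.** Donsker's theorem, exponential inequality, linear rank statistic, monotonicity, multiscale testing

## 1 Introduction

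Consider independent observations $Y_1,\dots,Y_n$ with continuous distribution functions $G_1,\dots,G_n$, taken at design points $x_1<\dots<x_n$. A *block* $(j,k)$, $0\le j<k\le n$, consists of the indices $j+1,\dots,k$, and $d:=k-j$ always denotes its length. We call the block *increasing* if $G_{j+1}\ge\dots\ge G_k$ pointwise, so that the observations increase stochastically. We call it *decreasing* if the reverse inequalities hold.

Let $\beta$ and $q$ be real functions on $]0,1[$ with
$$\beta(1-x)=-\beta(x),\qquad q(1-x)=-q(x),\qquad q\text{ non-decreasing}.\tag{1.1}$$
To detect local trends, Dümbgen (2002) uses the statistics
$$T_{jk}:=\sum_{i=1}^d\beta\Big(\frac{i}{d+1}\Big)\,q\Big(\frac{R_{jk}(j+i)}{d+1}\Big),$$
where $R_{jk}(h)$ is the rank of $Y_h$ within the block. Write $T^*_{jk}$ for the same statistic computed from independent uniform variables $U_1,\dots,U_n$ on $]0,1[$. Given constants $s_d,c_d\ge0$ and a maximal length $m\in\{1,\dots,n\}$, put
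$$Z_{jk}:=s_d|T^*_{jk}|-c_d,\qquad T^*:=\max_{d\le m}Z_{jk}.$$
The quantiles of $T^*$ serve as critical values, for the following reason.

**Theorem 1.1** (Dümbgen 2002). *Assume (1.1) and let $\beta$ be non-decreasing. For any real $r$, the probability that there is a decreasing block with $d\le m$ and $s_dT_{jk}>c_d+r$, or an increasing block with $d\le m$ and $-s_dT_{jk}>c_d+r$, is at most $\mathbb P\{T^*>r\}$.*

The main result of that paper, Theorem 2.1 below, gives the limit distribution of $T^*$. Its original proof is the only one we know of. It treats $(T^*_{jk})$ as a two-parameter process and shows that the increments are subgaussian. This is delicate, because the ranks change with the block, and it requires a smoothness condition on $q$ and a permutation inequality of Dümbgen (1998). The proof then applies the multiscale chaining theorem of Dümbgen and Spokoiny (2001), establishes stochastic equicontinuity, and obtains the finite-dimensional limits from an inequality of Hájek (1961).

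The proof given here never compares the ranks in two different blocks. It has three parts.

1. Blocks with $d\le(\log n)^6$ are so few that a union bound disposes of them.
2. On every longer block, $T^*_{jk}$ is close to a weighted sum of the independent variables $q(U_i)$. The error bound for a single block fails so rarely that it survives a union bound over all blocks.
3. These weighted sums are linear functionals of one random walk. Doob's inequality controls them on small scales, and Donsker's theorem gives their limit on large scales.

Several ingredients have precedents. The split at a power of $\log n$, with a union bound below it, was used by Rivera and Walther (2013) for a likelihood ratio scan of a density. They treat the longer intervals by strong approximation and the Dümbgen–Spokoiny theorem. Union bounds over sparse scale-dependent grids appear in the same paper and in Walther (2010). Köhne and Mies (2025) combine Donsker's theorem with small-scale bounds for subgaussian partial sums, mainly under a multiplicative calibration. The approximating sums go back to Hájek (1961). From Dümbgen (2002) we keep the pairing and Jensen arguments for the tail of a single statistic, the integration by parts in Remark 1, the proof that the limit is nonnegative, and the final truncation of scales. The main new step is Proposition 3.3, which takes the place of the increment bounds.

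Section 2 states the limit theorem, Section 3 lists four auxiliary results, and Section 4 contains the proofs. The results of Dümbgen (2002) on power and computation are not revisited.

## 2 Normalizing constants

Put $\sigma(g)^2:=\int_0^1g(x)^2dx$ and $C(r):=(2\log(1/r))^{1/2}$. From now on
$$s_d:=\frac{1+h_d}{\sigma(\beta)\sigma(q)\sqrt d},\qquad c_d:=C(d/n),$$
where $(h_d)$ is a fixed sequence with $h_d\ge-1$ and $h_d=O(1/d)$. We extend $\beta$ by zero to the real line and impose three conditions:
$$\beta\text{ has finite total variation }V,\text{ and }\sigma(\beta)>0;\tag{2.1}$$
$$q\text{ is convex on }[1/2,1[,\text{ and }0<\sigma(q)<\infty;\tag{2.2}$$
$$\int_0^1e^{\lambda q(x)}dx\le e^{\sigma(q)^2\lambda^2/2}\quad\text{for all real }\lambda.\tag{2.3}$$
Every bounded non-decreasing $\beta$ with $\sigma(\beta)>0$ satisfies (2.1).

**Theorem 2.1.** *Assume (1.1) and (2.1–2.3), and let $m=\lfloor un\rfloor$ with a fixed $u\in\,]0,1]$. As $n\to\infty$, $T^*$ converges in distribution to*
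$$T^\circ:=\sup_{\substack{0\le s<t\le1\\ t-s\le u}}\left(\frac1{\sigma(\beta)\sqrt{t-s}}\left|\int_0^1\beta\Big(\frac{x-s}{t-s}\Big)dW(x)\right|-C(t-s)\right),$$
*where $W$ is a standard Brownian motion. Furthermore, $\mathbb P\{0\le T^\circ<\infty\}=1$.*

**Remark 1.** Let $\mu$ be the Stieltjes measure of the right-continuous version of $\beta$. It is a signed measure on $[0,1]$ with total mass zero and total variation at most $V$. For $w\in\mathcal C[0,1]$ and $0\le s<t\le 1$ define
$$L_w(s,t):=-\int_{[0,1]}w\big(s+(t-s)y\big)\,\mu(dy).\tag{2.4}$$
Integration by parts gives $L_w(s,t)=\int\beta\big(\frac{x-s}{t-s}\big)dw(x)$ for piecewise linear $w$, and almost surely for $w=W$. As in the original theorem, $T^\circ$ refers to this continuous version of the stochastic integral.

**Remark 2.** Dümbgen (2002) assumes in addition that $\int_0^{1-\delta}(q(x+\delta)-q(x))^2dx=O(\delta)$. We do not use this condition, so it need not be checked for scores such as van der Waerden's.

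## 3 Auxiliary results for linear rank statistics

Throughout this section we assume (1.1) and (2.1–2.3). Rescaling $\beta$ and $q$ changes neither $T^*$ nor $T^\circ$, so let $\sigma(\beta)=\sigma(q)=1$. The letter $K$ stands for constants depending only on $\beta$, $q$ and $(h_d)$.

The variables $X_i:=q(U_i)$ are independent with mean zero and variance one, and $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2/2}$. Their interpolated random walk is
$$W_n(x):=\sqrt n\int_0^xX_{\lceil ny\rceil}\,dy,\qquad 0\le x\le1.$$
For $w\in\mathcal C[0,1]$ we write
$$Z_w(s,t):=\frac{|L_w(s,t)|}{\sqrt{t-s}}-C(t-s).$$

Call $v\in\mathbb R^d$ *odd* if $v_{d+1-i}=-v_i$ for all $i$. The next observation is the only fact about random permutations that we need.

**Proposition 3.1.** *Let $\pi$ be a uniformly distributed permutation of $\{1,\dots,d\}$, and let $v,z\in\mathbb R^d$ with $v$ odd. Then $\mathbb E\exp\big(\sum_iv_iz_{\pi(i)}\big)$ is a non-decreasing function of $|v_1|,\dots,|v_{\lfloor d/2\rfloor}|$, and it is at most $\exp(\|v\|_\infty^2\|z\|_2^2)$.*

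The first assertion leads to a tail bound for short blocks, and the second to an approximation for long blocks.

**Proposition 3.2.** *For every block and every $x\ge0$,*
$$|T^*_{jk}|\le Vd\qquad\text{and}\qquad\mathbb P\{s_d|T^*_{jk}|>x\}\le Ke^{-x^2/2}.$$

**Proposition 3.3.** *Let $n\ge2$. With probability at least $1-4/n$, all blocks satisfy*
$$\big|T^*_{jk}-\sqrt n\,L_{W_n}(j/n,k/n)\big|\le K(\log n)^{5/4}d^{1/4}.$$

The last result treats the random walk and its limit together.

**Proposition 3.4.** *For every $\epsilon>0$,*
$$p(\delta,\epsilon):=\sup_{w\in\{W,W_1,W_2,\dots\}}\mathbb P\Big\{\sup_{0<t-s\le\delta}Z_w(s,t)>\epsilon\Big\}\to0\qquad\text{as }\delta\downarrow0.$$

## 4 Proofs

Besides Skorokhod's representation theorem, we use three standard results.

* *Donsker's theorem* (Billingsley 1999): $W_n$ converges in distribution to $W$ in $\mathcal C[0,1]$.
* *Doob's maximal inequality*, in exponential form: let $S$ be a martingale, discrete or continuous, whose terminal value has moment generating function at most $e^{\lambda^2\tau^2/2}$. Then $\mathbb P\{\max|S|>\tau x\}\le2e^{-x^2/2}$ for $x\ge0$. For a single variable this is Chernoff's bound.
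* *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990): for $x\ge0$,
$$\mathbb P\Big\{\sup_{0\le y\le1}\big|\#\{i\le d:U_i\le y\}-dy\big|>x\sqrt d\Big\}\le2e^{-2x^2}.$$

When a block is fixed, we abbreviate $b_i:=\beta(i/(d+1))$ and $a_r:=q(r/(d+1))$. Both vectors are odd. Let $U_{(1)}<\dots<U_{(d)}$ be the order statistics of $U_{j+1},\dots,U_k$, and define $\pi$ by $U_{j+i}=U_{(\pi(i))}$. Then $\pi$ is uniformly distributed and independent of the order statistics, and $T^*_{jk}=\sum_ib_ia_{\pi(i)}$.

**Proof of Theorem 1.1.** Monotonicity of rank statistics under stochastic ordering is a classical theme; see Lehmann (1966) and Yanagimoto and Okamoto (1969). Here is a direct argument.

We may take $Y_i=G_i^{-1}(U_i)$. The quantile functions $G_i^{-1}$ are strictly increasing, and almost surely there are no ties. Fix an increasing block. For $1\le r<d$, let $A_r$ and $A_r^*$ be the sets of positions in $\{1,\dots,d\}$ at which the $Y$-rank and the $U$-rank, respectively, exceed $r$. Summation by parts gives
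$$T_{jk}-T^*_{jk}=\sum_{r=1}^{d-1}(a_{r+1}-a_r)\Big(\sum_{i\in A_r\setminus A_r^*}b_i-\sum_{h\in A_r^*\setminus A_r}b_h\Big).$$
If $i\in A_r\setminus A_r^*$ and $h\in A_r^*\setminus A_r$, then $U_{j+i}<U_{j+h}$ but $Y_{j+i}>Y_{j+h}$. On an increasing block this forces $i>h$, so $b_i\ge b_h$. The two inner sums have equally many terms, and therefore $T_{jk}\ge T^*_{jk}$. On a decreasing block the same reasoning forces $i<h$ and gives $T_{jk}\le T^*_{jk}$. Hence the event in the theorem implies $T^*>r$. $\square$

In the remaining proofs the conventions of Section 3 are in force. We shall compare $b_i$ with the average $\bar b_i:=d\int_{(i-1)/d}^{i/d}\beta(x)\,dx$. Since $i/(d+1)$ lies in the interval of integration, $\|b-\bar b\|_1\le V$. Moreover $|\beta|\le V$, and $\|\bar b\|_2^2\le d$ by Jensen's inequality. Thus
$$\|b-\bar b\|_1\le V,\qquad\|b\|_2^2\le d+2V^2.\tag{4.1}$$

**Proof of Proposition 3.1.** The sum equals $\sum_{i\le d/2}v_i(z_{\pi(i)}-z_{\pi(d+1-i)})$. Interchanging $\pi(i)$ and $\pi(d+1-i)$ preserves the law of $\pi$ and reverses the sign of the $i$-th term only. Averaging over all combinations of such interchanges shows that the expectation equals
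$$\mathbb E\prod_{i\le d/2}\cosh\big(v_i(z_{\pi(i)}-z_{\pi(d+1-i)})\big).$$
This is non-decreasing in each $|v_i|$. The upper bound follows from $\cosh x\le e^{x^2/2}$ and $(x-y)^2\le2x^2+2y^2$. $\square$

**Proof of Proposition 3.2.** The vector with entries $Q_r:=\mathbb E\,q(U_{(r)})$ is odd. We first show that $|a_r|\le|Q_r|$, an inequality due to Ali and Chan (1965); see also van Zwet (1964).

It suffices to take $x_0:=r/(d+1)>1/2$, so that $a_r\ge0$. Let $\gamma(x-1/2)-c$ be a supporting line at $x_0$ of the convex function $q$ on $[1/2,1[$. Then $c\ge0$, because $q(1/2)=0$. The density $f(x)\propto x^{r-1}(1-x)^{d-r}$ of $U_{(r)}$ has mean $x_0$. On $[1/2,1[$ the function $g(x):=f(x)-f(1-x)$ is nonnegative with integral at most one. By antisymmetry,
$$Q_r=\int_{1/2}^1q(x)g(x)\,dx\ge\gamma\int_{1/2}^1(x-1/2)g(x)\,dx-c=\gamma(x_0-1/2)-c=a_r.$$

In particular $|T^*_{jk}|\le V\sum_r|Q_r|\le Vd\,\mathbb E|X_1|\le Vd$. Next, apply Proposition 3.1 to $\pi^{-1}$, with $z=b$ and $v=\lambda a$ or $v=\lambda Q$. Since $Q_{\pi(i)}=\mathbb E(X_{j+i}\mid\pi)$, Jensen's inequality then gives
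$$\mathbb Ee^{\lambda T^*_{jk}}\le\mathbb Ee^{\lambda\sum_ib_iQ_{\pi(i)}}\le\mathbb Ee^{\lambda\sum_ib_iX_{j+i}}\le e^{\lambda^2\|b\|_2^2/2}.$$
By (4.1), $s_d^2\|b\|_2^2\le1+K/d$, so
$$\mathbb P\{s_d|T^*_{jk}|>x\}\le2\exp\Big(-\frac{x^2}2+\frac{Kx^2}{2d}\Big).$$
The left side vanishes unless $x\le s_dVd$, and in that range $x^2/d$ is bounded by a constant. $\square$

**Proof of Proposition 3.3.** For $1/2\le x<1$ we have $1-x\le\mathbb P\{X_1\ge q(x)\}\le e^{-q(x)^2/2}$. Hence $|q|\le M:=2\sqrt{\log n}$ on $I:=[n^{-2},1-n^{-2}]$, an interval which contains all points $r/(d+1)$.

For a given block put $e_r:=a_r-q(U_{(r)})$. By Remark 1, $\sqrt n\,L_{W_n}(j/n,k/n)=\sum_i\bar b_iX_{j+i}$, so
$$T^*_{jk}-\sqrt n\,L_{W_n}(j/n,k/n)=\sum_ib_ie_{\pi(i)}+\sum_i(b_i-\bar b_i)X_{j+i}.\tag{4.2}$$
Consider the following events:

(i) $U_1,\dots,U_n\in I$;

(ii) $\big|\#\{r:U_{(r)}\le y\}-dy\big|\le\sqrt{2d\log n}$ for all $y\in[0,1]$;

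(iii) $\big|\sum_ib_ie_{\pi(i)}\big|\le4V\|e\|_2\sqrt{\log n}$.

Event (i) fails with probability at most $2/n$. Event (ii) fails with probability at most $2n^{-4}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The same bound holds for (iii): given the order statistics, Proposition 3.1 bounds the moment generating function of the sum by $\exp(\lambda^2V^2\|e\|_2^2)$, and Chernoff's bound applies. There are at most $n^2$ blocks, so with probability at least $1-4/n$ the three events occur for all of them. Assume that they do.

The sequences $(a_r)$ and $(q(U_{(r)}))$ are non-decreasing with values in $[-M,M]$. For fixed $z$, the differences $1\{a_r\le z\}-1\{q(U_{(r)})\le z\}$ therefore never have opposite signs. Integrating over $z$ yields
$$\|e\|_1=\int_{-M}^M\big|\#\{r:a_r\le z\}-\#\{r:q(U_{(r)})\le z\}\big|\,dz.$$
The set $\{q\le z\}$ is an initial segment of $]0,1[$, of length $y$, say. The first count is within $1$ of $dy$. The second is within $\sqrt{2d\log n}$ of $dy$, by (ii) or its left-hand limit. Consequently
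$$\|e\|_2^2\le2M\|e\|_1\le4M^2\big(1+\sqrt{2d\log n}\big)\le K(\log n)^{3/2}d^{1/2}.$$
By (iii), the first sum in (4.2) is at most $K(\log n)^{5/4}d^{1/4}$ in absolute value. By (i) and (4.1), the second is at most $VM$. $\square$

**Proof of Proposition 3.4.** Let $w$ be $W$ or some $W_n$. For bounded measurable $g$,
$$\mathbb E\exp\Big(\int g\,dw\Big)\le\exp\Big(\frac12\int g^2\,dx\Big).$$
For $W$ this is an equality. For $W_n$ the integral is $\sum_iX_i\sqrt n\int_{(i-1)/n}^{i/n}g\,dx$, and the squared coefficients sum to at most $\int g^2dx$ by the Cauchy–Schwarz inequality. It follows that for $s<t$ and $x\ge0$ each of the events
$$|L_w(s,t)|>x\sqrt{t-s},\qquad\qquad\max_{s\le y\le t}|w(y)-w(s)|>x\sqrt{t-s}$$
has probability at most $2e^{-x^2/2}$. For the second event we use Doob's inequality. In the case of $W_n$ it is applied along $s$, the multiples of $1/n$ in $]s,t[$, and $t$. The increments between these points are independent and centered, and the path is linear in between.

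Fix an integer $\ell\ge2$, and divide $[0,1]$ into $2^\ell\ell^2$ cells of length $\eta:=2^{-\ell}\ell^{-2}$. Let $E_\ell$ be the event that

(a) $|L_w(s',t')|\le\sqrt{t'-s'}\,\big(C(2^{-\ell})+\epsilon/2\big)$ for all grid points $s'<t'$ with $t'-s'\le2^{-\ell}$, and

(b) on every cell, $w$ stays within $2\sqrt{\ell\eta}$ of its value at the left endpoint.

There are at most $2^\ell\ell^4$ pairs in (a), and $C(2^{-\ell})\ge\sqrt\ell$. Thus
$$\mathbb P(E_\ell^c)\le2\ell^4e^{-\epsilon\sqrt\ell/2}+2\ell^2e^{-\ell},$$
which is summable in $\ell$ and does not depend on $w$.

Suppose that $E_\ell$ occurs and $2^{-\ell-1}<t-s\le2^{-\ell}$. Round $s$ up and $t$ down to grid points $s'<t'$. Passing from $(s,t)$ to $(s',t')$ moves the argument of $w$ in (2.4) by at most $\eta$. By (b), this changes $w$ by at most $8\sqrt{\ell\eta}\le12\sqrt{(t-s)/\ell}$. Since $C(2^{-\ell})\le C(t-s)$, (a) now gives
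$$Z_w(s,t)\le\epsilon/2+12V/\sqrt\ell,$$
which is at most $\epsilon$ for large $\ell$. For small $\delta$, then, $p(\delta,\epsilon)$ is bounded by the tail of the above series from $\ell=\lfloor\log_2(1/\delta)\rfloor$ on. $\square$

**Proof of Theorem 2.1.** For $0<\delta<u$ let $\Pi_\delta$ be the compact polygon of pairs $0\le s<t\le1$ with $\delta\le t-s\le u$. Put $T^\circ_\delta:=\max_{\Pi_\delta}Z_W$, so that $T^\circ_\delta\uparrow T^\circ$ as $\delta\downarrow0$.

*The limit.* Each $T^\circ_\delta$ is finite by continuity. Hence $\mathbb P\{T^\circ=\infty\}\le p(\delta,1)$ for all $\delta$, and $T^\circ<\infty$ almost surely.

For an integer $N\ge1/u$, the variables $\sqrt N\,L_W((i-1)/N,i/N)$, $1\le i\le N$, are independent and standard normal. Let $\phi$ be their density, $c:=C(1/N)$ and $\epsilon>0$. For large $N$ each of them exceeds $c-2\epsilon$ with probability at least $\epsilon\phi(c-\epsilon)$. So
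$$\mathbb P\{T^\circ\le-2\epsilon\}\le\exp\big(-N\epsilon\,\phi(c-\epsilon)\big)=\exp\big(-\epsilon(2\pi)^{-1/2}e^{\epsilon c-\epsilon^2/2}\big)\to0$$
as $N\to\infty$. Thus $T^\circ\ge0$ almost surely.

*Short blocks.* Let $D:=(\log n)^6$. There are at most $n$ blocks of each length, and $ne^{-c_d^2/2}=d$. By Proposition 3.2, for $\epsilon>0$ and large $n$,
$$\mathbb P\Big\{\max_{d\le D}Z_{jk}>\epsilon\Big\}\le K\sum_{d\le D}d\,e^{-\epsilon c_d}\le KD^2e^{-\epsilon\sqrt{2\log(n/D)}}\to0.\tag{4.3}$$

*Long blocks.* Proposition 3.2 gives $|h_d|\,d^{-1/2}|T^*_{jk}|\le Kd^{-1/2}$. Together with Proposition 3.3 this shows that, with probability tending to one,
$$\max_{d>D}\big|Z_{jk}-Z_{W_n}(j/n,k/n)\big|\le KD^{-1/2}+K(\log n)^{5/4}D^{-1/4}\to0.\tag{4.4}$$
From (4.3), (4.4) and Proposition 3.4 we obtain, for every $r>0$,
$$\limsup_{n\to\infty}\mathbb P\Big\{\max_{d<\delta n}Z_{jk}\ge r\Big\}\le p(\delta,r/2).\tag{4.5}$$

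*Passage to the limit.* If $w_n\to w$ uniformly, then $Z_{w_n}\to Z_w$ uniformly on $\Pi_\delta$ by (2.4), and $Z_w$ is continuous there. The points $(j/n,k/n)$ in $\Pi_\delta$ become dense in it, so the maximum of $Z_{w_n}$ over these points tends to $\max_{\Pi_\delta}Z_w$. Donsker's theorem, Skorokhod's representation and (4.4) therefore give
$$T^*_\delta:=\max_{\delta n\le d\le m}Z_{jk}\ \to_{\mathcal L}\ T^\circ_\delta.$$
Since $T^*\ge T^*_\delta$, we have for every real $r$
$$\liminf_{n\to\infty}\mathbb P\{T^*>r\}\ge\sup_\delta\mathbb P\{T^\circ_\delta>r\}=\mathbb P\{T^\circ>r\}.$$
For $r>0$, (4.5) yields
$$\limsup_{n\to\infty}\mathbb P\{T^*\ge r\}\le\inf_\delta\big(\mathbb P\{T^\circ_\delta\ge r\}+p(\delta,r/2)\big)\le\mathbb P\{T^\circ\ge r\}.$$
For $r\le0$ this upper bound is trivial, because $\mathbb P\{T^\circ\ge r\}=1$. The two bounds agree at every continuity point of the distribution function of $T^\circ$, which proves the theorem. $\square$
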